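# How Many Switches Are Safe? A Sharp Mutation Threshold for Evolutionary Compression Search

Claude

*Autonomous unpublished manuscript*

## Abstract

EvoPress compresses a language model by evolutionary search, exchanging compression levels between layers. Its convergence guarantee covers one exchange, or *switch*, per offspring and one fixed linear fitness function. The implemented algorithm makes a random number $R$ of switches and evaluates offspring on changing minibatches. We ask which distributions of $R$ are safe when all minibatches agree on the ranking of the layers but are otherwise arbitrary. We prove a sharp threshold at $\mathbb E[R]=2\,\mathbb P[R=1]$. Below it, for log-concave distributions and a start within a small linear distance of the optimum, $O(n^2/\lambda+n)$ generations suffice for $n$ layers and any number $\lambda$ of offspring, even with multi-step selection. Above it, the search can need $e^{\Omega(n)}$ generations. With enough offspring, a coin flip between two linear losses already causes this. For at most two switches and half of the layers compressed, the fast bound holds from every start. The default distribution of EvoPress lies above the threshold.

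## 1 Introduction

Dynamic compression assigns a compression level to each layer of a model under a global budget. EvoPress (Sieberling et al., 2025) searches for this assignment with a $(1+\lambda)$ evolutionary algorithm (EA). Its basic mutation, the level switch, compresses one unit more and another unit less. Sieberling et al. analyze the case in which $k$ of $n$ units must be compressed. They prove that one switch per offspring optimizes any fixed linear function in expected $O(k(n-k)/\lambda)$ generations, for $\lambda=O(n/\log n)$.

The algorithm they run differs from this model. Its loss is not additive, it is measured on fresh minibatches, and selection proceeds in several steps. The number of switches is also random: it is `min(randint(1,3), randint(1,3))`, which in their ablation performs much like a single switch.

We study this last choice under a favorable assumption: every minibatch agrees on which of any two units is cheaper to compress. The size of the advantage may depend on the minibatch and on the other units. A single switch is then accepted only if every minibatch regards it as an improvement. With several switches, a good switch can carry bad ones along with it. *How many switches can the search afford?*

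**Table 1.** Worst-case behavior is governed by $\rho=\mathbb E[R]/\mathbb P[R=1]-1$. Here $U_1,U_2$ are independent and uniform on the given range. All rows except the second appear in the EvoPress ablation.

| Number of switches $R$ | $\mathbb P[R=1]$ | $\mathbb E[R]$ | $\rho$ | Regime |
|---|---|---|---|---|
| $1$ | $1$ | $1$ | $0$ | fast |
| $\min(U_1,U_2)$, range 1–2 | $3/4$ | $5/4$ | $2/3$ | fast |
| $\min(U_1,U_2)$, range 1–3 (default) | $5/9$ | $14/9$ | $9/5$ | exponential |
| $\min(U_1,U_2)$, range 1–7 | $13/49$ | $20/7$ | $127/13$ | exponential |
| $\min(U_1,U_2)$, range 1–15 | $29/225$ | $248/45$ | $1211/29$ | exponential |

**Contribution.** We show that the answer changes at $\rho=1$.

- For $\rho<1$ and log-concave $R$, a warm-started search converges at the best possible rate. This holds for every $\lambda$, for nonlinear and adversarially changing losses, and with a different loss in each selection step.
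- For $\rho>1$, the search can stay at linear distance from the optimum for exponentially many generations. If $\lambda$ lies between a large constant and a small multiple of $n$, two linear losses with the same ranking are enough.
- For $k=n/2$ and $R\le2$, no warm start is needed. The critical probability of a double switch is exactly $1/3$.

## 2 Related Work

**Cardinality Constraints.** Neumann et al. (2021) study a fixed linear function under a cardinality bound $k$. They prove a tight $\Theta(n^2)$ bound for local search and an $O(n^2\log k)$ bound for the $(1+1)$-EA. As in their work and earlier analyses of linear functions, we use rank-dependent potentials and classify mutations by their most significant changed position. Neither their results nor the EvoPress theorem cover changing losses.

**Monotone Functions.** Without a cardinality constraint, mutation strength is known to separate polynomial from exponential time on monotone functions (Doerr et al., 2013). Our fitness model is an analogue for sets of fixed size, in the spirit of the partially ordered model of Jansen (2007).

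The closest general result is due to Lengler (2018). If $R$ bits are flipped, then $\mathbb E[R(R-1)]<\mathbb E[R]$ ensures fast optimization of every monotone function by one offspring, and by constantly many offspring from a warm start. That work also makes repeated use of Chebyshev's sum inequality. The EvoPress default satisfies Lengler's condition, since $12/9<14/9$, so the criterion does not transfer to our setting.

**Dynamic Linear Functions.** Lengler & Schaller (2018) identified a mutation threshold for the $(1+1)$-EA on unconstrained linear functions with resampled weights. Hasebe et al. (2026) repaired and extended the proof. Janett & Lengler (2022) showed that a random choice between just two linear functions can be hard, and we borrow this idea. In our example the two functions also order all weights identically. We know of no earlier mutation threshold for search under a common ranking and a cardinality constraint.

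## 3 Method

**Search Space.** As in the EvoPress theorem, each unit has two levels. A search point is the set $S\subseteq[n]$ of compressed units, with $|S|=k$. We write $m=n-k$ and assume $k,m\ge\gamma n$ for a constant $\gamma>0$. Units are numbered from cheapest to most costly. The algorithm does not know this numbering.

**Fitness Environment.** A switch $S\to S-u+v$, with $u\in S$ and $v\notin S$, is *improving* if $v<u$. A loss is *ranked* if every improving switch strictly decreases it. Linear losses with strictly increasing weights are ranked, as are strictly increasing functions of several such losses.

Every ranked loss has the unique minimizer $[k]$ and no other local minimum. The *distance* of $S$ from this optimum is $d(S)=|S\setminus[k]|$.

A *ranked environment* supplies one ranked loss for each selection step of each generation. These losses may be random and may depend on the past. They are fixed before the offspring of that generation are drawn.

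**Algorithm.** Fix a distribution $p_r=\mathbb P[R=r]$ on $\{1,\dots,L\}$ with $p_1>0$. Each of $\lambda$ independent offspring draws $R$, removes $R$ uniformly chosen members of the parent, and adds $R$ uniformly chosen non-members. Performing the switches one after another would change the law of the net number of switches by $O(1/n)$, which all our estimates tolerate.

Each selection step keeps a prescribed number of the best remaining offspring. The parent joins in the last step, whose single winner becomes the next parent. Ties favor the parent and then the lower index. The first step keeps at most a constant number $K$ of offspring. With a single step, this is the ordinary $(1+\lambda)$-EA.

**Convergence.** Let $S_t$ be the parent after $t$ generations, let $T=\inf\{t:S_t=[k]\}$, and put
$$\rho=\frac{\mathbb E[R]}{p_1}-1 .$$
Throughout, $n$ is sufficiently large, and constants may depend on $p,\gamma,K$. We call $p$ *log-concave* if $p_1,\dots,p_L>0$ and $p_r^2\ge p_{r-1}p_{r+1}$ for $1<r<L$.

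**Theorem 3.1 (Below the threshold).** *Let $p$ be log-concave with $\rho<1$. There is $\varepsilon>0$ such that the following holds for every $\lambda\ge1$, every ranked environment and every start with $d(S_0)\le\varepsilon n$. Conditional on an event of probability $1-e^{-\Omega(n)}$, the optimum is found in expected*
$$O(n^2/\lambda+n)\ \text{generations.}$$

**Theorem 3.2 (Above the threshold).** *Let $\rho>1$ and $\varepsilon>0$. There are constants $c,\lambda_0>0$ such that for every $\lambda\le cn$ some ranked environment satisfies*
$$\mathbb P\big[d(S_t)\ge cn\ \text{ for all }t\le e^{cn}\big]\ge1-e^{-cn}$$
*from every start with $d(S_0)\ge\varepsilon n$. If $\lambda\ge\lambda_0$, it suffices to flip a fair coin in each generation and use, in all steps of that generation, one of the linear losses*
$$f^+(S)=\sum_{i\in S}2^{\,i-n},\qquad f^-(S)=\sum_{i\in S}(1-2^{-i}).$$

**Theorem 3.3 (Arbitrary start).** *Suppose that $R\le2$ and $2(1-\gamma)p_2<\gamma p_1$. Then $\mathbb E[T]=O(n^2/\lambda+n)$ for every $\lambda\ge1$, every ranked environment and every start.*

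For $k=n/2$ we can take $\gamma=1/2$, and the last condition reads $p_2<1/3$. Theorem 3.2 applies as soon as $p_2>1/3$.

The upper bounds are optimal for starts at linear distance. Indeed, the distance changes by at most $L$ per generation, and each offspring of a non-optimal parent is optimal with probability $O(n^{-2})$.

**Discussion.** The proofs are in Appendices A and B. Here we explain informally where $\rho$ comes from.

Call the elements of $S\setminus[k]$ *upper defects* and those of $[k]\setminus S$ *lower defects*. An upper unit $u>k$ has *depth* $(u-k)/m$, and a lower unit $v\le k$ has depth $(k+1-v)/k$.

Suppose defects are rare. A mutation that removes an upper defect of depth $s$ can be accepted if all $r$ added units are shallower. This happens at a rate proportional to $rp_rs^r$. The defect is then replaced by $r$ shallower upper defects and $r-1$ new lower defects. With $G(s)=\sum_rp_rs^r$, the mean of $r-1$ is
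$$\mu(s)=sG''(s)/G'(s).$$

For a function $\chi$, write $\bar\chi(s)=s^{-1}\int_0^s\chi$. The expected number of lower defects produced by an upper defect of depth $s$ and its upper descendants should solve $\varphi=\mu+(1+\mu)\bar\varphi$. The solution is
$$\varphi(s)=\sum_{r\ge2}r^2\frac{p_r}{p_1}s^{r-1}.$$
Since $1+\bar\varphi=G'/p_1$, this function satisfies the exact identities
$$\varphi-\bar\varphi=\mu\,(1+\bar\varphi),\qquad\bar\varphi(1)=\rho. \tag{1}$$
So a new defect on either side eventually causes $\rho$ new defects on the other side.

## 4 Application: The EvoPress Mutation

All distributions in Table 1 are log-concave. The default has $\rho=9/5$, so Theorem 3.2 applies to it. Thus the EvoPress guarantee does not extend to the default mutation with changing minibatches, even if every minibatch loss is linear and all of them rank the layers identically.

Replacing `randint(1,3)` by `randint(1,2)` gives $p=(3/4,1/4)$ and $\rho=2/3$. Theorem 3.1 then applies at every fixed compression ratio. Theorem 3.3 removes the warm start for fixed ratios strictly between 40% and 60%.

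These statements are asymptotic and concern the worst case. The constants in Theorem 3.2 are far from practical sizes, and we do not claim that EvoPress stagnates on actual language models.

## 5 Conclusion

Under a common ranking of the layers, the equation $\mathbb E[R]=2\,\mathbb P[R=1]$ separates optimal-rate convergence from exponential stagnation. Three questions remain open:

1. Can the warm start be removed beyond the range of Theorem 3.3?
2. Can a single fixed ranked loss attain the lower bound?
3. What is the threshold for more than two compression levels?

## A Convergence Proofs

### A.1 Tools

Write $Z\prec S$, and call $Z$ *better* than $S$, if one or more improving switches lead from $S$ to $Z$. This is the componentwise order on sorted lists, so the subsets of a given size form a distributive lattice. A *down-set* is a family closed under passing to better sets.

The *mirror map* $S\mapsto\{n+1-i:i\notin S\}$ preserves this order and the mutation. It exchanges $k$ with $m$, and upper with lower defects of the same depth. It also exchanges $f^+$ with $f^-$, up to increasing affine transformations.

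For a parent $S$, we identify an offspring $Z$ with the *move* that produces it, and write $\Delta F=F(Z)-F(S)$. A move with $r$ switches has probability $\pi(Z)=\pi_r=p_r/\big(\binom kr\binom mr\big)$. In this appendix all of $p_1,\dots,p_L$ are positive, so $\pi_r=\Theta(n^{-2r})$.

We use two standard results.

- **Correlation.** An increasing and a decreasing function have non-positive covariance under the uniform distribution on a finite distributive lattice (the FKG inequality; Fortuin et al., 1971). The same holds under any distribution on a chain (Chebyshev).
- **Variable drift** (Johannsen, 2010). Let an adapted process take values in $\{0\}\cup[x_{\min},x_{\max}]$. Suppose that while it is positive, it decreases in conditional expectation by at least $h(X_t)$, where $h>0$ is increasing. Then it reaches $0$ in expected time at most $x_{\min}/h(x_{\min})+\int_{x_{\min}}^{X_0}dx/h(x)$.

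We also need the following form of Hajek's (1982) exponential estimate.

**Lemma A.1.** *Let $a<b$ and $B,c>0$ be constants. Let $(X_t)$ be adapted, with $X_0\ge bn$ and steps bounded by $B$. Suppose that $\mathbb E[\Delta X\mid\mathcal F_t]\ge c\,\mathbb P[\Delta X\ne0\mid\mathcal F_t]$ whenever $an<X_t<bn$. Then $\mathbb P[\min_{t\le M}X_t\le an]\le Me^{-\Omega(n)}$.*

*Proof.* Put $\kappa=\min(1/B,c/B^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the process $e^{-\kappa X_t}$ is a supermartingale while $an<X_t<bn$. At most $M$ excursions below $bn$ begin by time $M$, each at a value of at least $bn-B$. By optional stopping, each reaches $an$ with probability at most $e^{-\kappa((b-a)n-B)}$. ∎

The next lemma contains everything we use about selection. Fix the parent $S$ and the losses of one generation, and let $\sigma$ be the probability that $S$ is replaced.

**Lemma A.2.** *There is a function $\omega\ge0$ such that each $Z\ne S$ becomes the next parent with probability $\pi(Z)\omega(Z)$. It has the following properties.*

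1. *If $Z'\prec Z$, then $\omega(Z')\ge\omega(Z)$. Moreover, $\omega(Z)=0$ for $Z\succeq S$.*
2. *Either $\sigma=\Omega(1)$, or $\omega(Z)\ge\lambda/2$ for all $Z\prec S$.*

*Proof.* Let $\omega(Z)$ be the sum over $i\le\lambda$ of the probability that offspring $i$ wins when it is set to $Z$. Improving an offspring that survives a step does not change which indices survive that step. Hence a winner still wins after being improved. An offspring $Z\succeq S$ cannot beat the parent. This proves part 1.

Let $q=\pi\{Z:Z\not\succeq S\}$. Suppose first that $\lambda q\le1/2$. Then, with probability at least $1/2$, all offspring other than a given one are $\succeq S$. In that case the given one wins if it is better than $S$, which is the second alternative.

Now suppose that $\lambda q>1/2$. For $Z\not\succeq S$, pair the removed and added units in increasing order, and undo all pairs that are not improving. The result $Z^\downarrow$ satisfies $Z^\downarrow\preceq Z$ and $Z^\downarrow\prec S$. The preimages of a move with $r'$ switches have total probability at most
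$$\sum_{r\ge r'}(km)^{r-r'}\pi_r\le C\pi_{r'}$$
for a constant $C\ge1$. So an offspring is better than $S$ with probability at least $q/C$. The event $E$ that some offspring is better than $S$ therefore has probability $\Omega(1)$.

With one selection step, $\sigma\ge\mathbb P[E]$. With several steps, take an offspring tuple in $E$ and replace each first-step survivor $Z\not\succeq S$ by $Z^\downarrow$. The surviving indices do not change, and every survivor is now comparable with $S$. At least one is better than $S$, because the best original offspring beat $S$ under the first loss. Hence the new tuple replaces the parent, whatever the later losses are. The preimages of a tuple have at most $C^K$ times its probability, so $\sigma\ge C^{-K}\mathbb P[E]$. ∎

### A.2 A Warm-Up Argument for Two Switches

Following Sieberling et al. (2025), we use the potential $I(S)=\sum_{i\in S}i$, which counts inversions up to an additive constant. As they do, we call $u-v$ the *spread* of an improving switch. The idea is to charge the double switches that can increase $I$ to single switches, which are better and hence accepted at least as readily.

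**Lemma A.3.** *Let $Y$ be the set of single switches in a down-set that does not contain $S$. Their total spread is at least $d(S)\,|Y|/2$.*

*Proof.* All switches in $Y$ are improving. Let $A_u$ be the number of non-members below $u$, and $B_v$ the number of members above $v$. We have
$$u-v=|[v,u)\setminus S|+|(v,u]\cap S|-1 .$$
For fixed $u$, the partners $v$ form an initial segment of the non-members. So the first count averages at least $(A_u+1)/2$. Likewise, for fixed $v$, the second count averages at least $(B_v+1)/2$. The total spread is therefore at least $\frac12\sum_Y(A_u+B_v)$. If $u>k$, then $A_u\ge d(S)$. Otherwise $v\le k$ and $B_v\ge d(S)$. ∎

**Lemma A.4.** *Under the assumptions of Theorem 3.3, one generation from a parent at distance $d\ge2$ has $\mathbb E[\Delta I]\le-\Omega(d\sigma)$.*

*Proof.* By Lemma A.2, $\omega$ is a non-negative combination of indicators of down-sets $\mathcal U$ that do not contain $S$. It suffices to prove that each of them satisfies
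$$D:=-\sum_{Z\in\mathcal U}\pi(Z)\,\Delta I=\Omega\big(d\,\pi(\mathcal U)\big).$$

Let $Y$ be the set of single switches in $\mathcal U$, and let $H$ be their total spread. For a unit $x$, let $a_x$ be the number of switches in $Y$ that involve $x$. The spread of $(u,v)$ is at least the number of partners of $u$ above $v$ plus the number of partners of $v$ below $u$. Hence
$$H\ge\sum_{x\in[n]}\binom{a_x}2. \tag{2}$$

**Charges.** Let $v_1<v_2<\dots$ be the non-members. For $u\in S$, let $\mathcal B_u$ consist of the double switches that remove $u$ and some $y\in S-u$, and add $v_i,v_j$ with $i<j\le a_u$. On $\mathcal B_u$ define
$$X_u=e+i+j-a_u-1,$$
where $e$ is the number of elements of $S-u$ above $y$.

The triples $(e,i,j)$ form a distributive lattice. On it, $X_u$ is increasing and has mean $(k-2)/2$, while the indicator of $\mathcal U$ is decreasing. The FKG inequality gives
$$\sum_{\mathcal B_u\cap\mathcal U}X_u\le\frac{k-2}2\,|\mathcal B_u|=\binom{k-1}2\binom{a_u}2. \tag{3}$$
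For $v\notin S$, define $\mathcal B_v$ and $X_v$ by the mirror map. Then (3) holds with $m$ in place of $k$.

We claim that every double switch $Z\in\mathcal U$ satisfies
$$\Delta I\le\sum_{x:\,Z\in\mathcal B_x}X_x. \tag{4}$$
Let $Z$ remove $u'<u$ and add $v<v'$. Since $Z\not\succeq S$, there are three cases.

**Case 1:** $u'<v<v'<u$. Then $S-u+v'\prec Z$, so $(u,v')\in Y$ and $Z\in\mathcal B_u$. No other $\mathcal B_x$ contains $Z$, because $u'$ lies below both added units. With $v=v_i$ and $v'=v_j$, we have $v-u'\le e+i$ and $u-v'\ge a_u-j+1$. Subtracting gives (4).

**Case 2:** $v<u'<u<v'$. This is the mirror image of Case 1.

**Case 3:** $v<u'$ and $v'<u$, so that $Z\prec S$. For a removed unit $x$ with $Z\in\mathcal B_x$, we have $X_x\ge j-a_x\ge-|(v',x)\setminus S|$. For an added unit $x$ with $Z\in\mathcal B_x$, we similarly have $X_x\ge-|(x,u')\cap S|$. Thus $u$ and $v'$ together contribute at least $-(u-v')$, while $u'$ and $v$ contribute at least $-(u'-v)$. These two bounds add up to $\Delta I$.

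**Summation.** Call a double switch in $\mathcal U$ *charged* if it lies in some $\mathcal B_x$. By (2)–(4), there are at most $nH$ charged moves, and their values of $\Delta I$ sum to at most $\max(k,m)^2H/2$. Uncharged double switches in $\mathcal U$ fall under Case 3. Let $H'\ge0$ be the sum of $-\Delta I$ over them. Our assumption on $p$ gives
$$D\ge\frac{H}{km}\Big(p_1-(2+o(1))\,p_2\,\frac{1-\gamma}{\gamma}\Big)+\pi_2H'=\Omega(\pi_1H+\pi_2H').$$

It remains to bound $\pi(\mathcal U)$. Let $\mathcal V$ be the set of double switches in $\mathcal U$ that are better than $S$. The sum of $-\Delta I$ over $\mathcal V$ is at most $H'+2n^2H$. Each element of $\mathcal V$ can be written in two or four ways as an ordered pair of disjoint improving switches.

Fix the second switch of such a pair and delete its two units from the ground set. This lowers the distance by at most one. Lemma A.3, applied in the smaller ground set, shows that the first switch has average spread at least $(d-1)/2$. Hence $d|\mathcal V|=O(H'+n^2H)$. Using Lemma A.3 once more, together with $n^2\pi_2=O(\pi_1)$, we obtain
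$$d\,\pi(\mathcal U)\le d\pi_1|Y|+d\pi_2\,(nH+|\mathcal V|)=O(\pi_1H+\pi_2H')=O(D).\qquad∎$$

### A.3 The Main Argument

For large $\lambda$, selection may favor rare moves that repair several defects at once. The next lemma bounds how many switches such moves contain. Its proof is a version of Hoggar's (1974) result that shifting a polynomial preserves log-concavity.

Note that $1+\mu(z)$ is the mean of $r$ under the weights $rp_rz^r$. In particular, $\mu$ is non-decreasing. It is also Lipschitz on $[0,2]$.

**Lemma A.5.** *Let $p$ be log-concave, let $z>0$, and let $0\le j,j'\le L$ with $j+j'\ge1$. Under the weights $p_rz^r\binom rj\binom r{j'}$, the mean of $r$ is at most $(j+j')(1+\mu(z))$.*

*Proof.* Sorting pairs of subsets by their union expresses $\binom rj\binom r{j'}$ as a non-negative combination of the $\binom ri$ with $1\le i\le j+j'$. So it suffices to bound the mean under the weights $q_r\binom ri$, where $q_r=p_rz^r$, by $i(1+\mu(z))$.

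Put $c_i=\sum_rq_r\binom ri$. The mean in question is $i+(i+1)c_{i+1}/c_i$. Since $\binom l{i+1}=\sum_{r<l}\binom ri$, the ratio $c_{i+1}/c_i$ is the average of $t_r=\sum_{l>r}q_l/q_r$ under the same weights. By log-concavity $t_r$ is non-increasing in $r$, whereas $\binom ri/r$ is non-decreasing. Chebyshev's inequality gives $c_{i+1}/c_i\le c_2/c_1=\mu(z)/2$. The claim follows from $(i+1)/2\le i$. ∎

Let $\delta=(1-\rho)/3$ and $w(s)=\varphi(s)+\delta(1+s)$. Then $\bar w(s)+\bar w(1)\le1+\bar\varphi(s)$, so (1) gives
$$w(s)-\bar w(s)\ge\mu(s)\big(\bar w(s)+\bar w(1)\big)+\delta s/2. \tag{5}$$
Let $\Phi(S)$ be the sum of $w(\text{depth})$ over all defects of $S$. Then $2\delta d\le\Phi\le2w(1)d$.

**Lemma A.6.** *Let $p$ be log-concave with $\rho<1$. Suppose $d\ge1$ and that $\theta=\sqrt{d/n}$ is below a sufficiently small constant. Then one generation satisfies both*
$$\mathbb E[\Delta\Phi]\le-\Omega(\theta\sigma)\qquad\text{and}\qquad\mathbb E[\Delta\Phi]\le-\Omega\big(\min(\theta,\lambda\theta^4)\big).$$

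*Proof.* Suppose a move with $r$ switches repairs $j$ upper and $j'$ lower defects. Then it creates $r-j'$ upper and $r-j$ lower defects. If $j=j'=0$, it is worse than $S$ and is never selected, so we assume $j+j'\ge1$. The *mass* of a family of moves is the sum of $\pi\omega$ over it. The total mass is $\sigma$.

**Step 1: Reducible moves are rare.** Call a move *reducible* if, on one of the two sides, it creates a defect deeper than one that it repairs. Undoing these two changes gives a better move with one switch fewer. If the original move has $\omega>0$, the result is not $S$. Each move arises in this way from $O(dn)$ others, and $\pi_r/\pi_{r-1}=O(n^{-2})$. So the reducible moves have mass
$$P_{\rm red}=O(\theta^2\sigma). \tag{6}$$

**Step 2: Selection cannot increase the mean of a class.** Group the other moves into *classes* according to the set of defects they repair, and fix one class. Let $s$ be the depth of its shallowest repaired upper defect, with $s=1$ if $j=0$. Let $a\le sm$ be the number of upper non-members that are shallower than all repaired upper defects. Define $s'$ and $a'\le s'k$ symmetrically.

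For each $r\ge\max(j,j')$, the moves of the class are obtained by choosing any $r-j'$ of the $a$ available upper units and any $r-j$ of the $a'$ available lower units. For fixed $r$, these choices are uniform on a distributive lattice. Making a created defect deeper increases $\Delta\Phi$ and does not increase $\omega$. Let $\mathbb E_\pi$ denote expectation under $\pi$ conditioned on the class. The FKG inequality gives
$$\mathbb E_\pi[\omega\,\Delta\Phi\mid r]\le\mathbb E_\pi[\omega\mid r]\;\mathbb E_\pi[\Delta\Phi\mid r].$$

Deleting a uniformly random created defect on each side turns the law for $r+1$ into the law for $r$. It also improves the move and lowers $\Delta\Phi$. So the first factor on the right is non-increasing in $r$, and the second is increasing. By Chebyshev's inequality,
$$\mathbb E_\pi[\omega\,\Delta\Phi]\le\mathbb E_\pi[\omega]\;\mathbb E_\pi[\Delta\Phi]. \tag{7}$$
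The class therefore contributes at most its mass times $\mathbb E_\pi[\Delta\Phi]$ to the drift.

**Step 3: The mean of a class.** Within the class, $r$ has weights $\nu_r=\pi_r\binom a{r-j'}\binom{a'}{r-j}$. On their support,
$$\frac{\nu_{r+1}}{\nu_r}=\frac{p_{r+1}}{p_r}\cdot\frac{(r+1)^2}{(r+1-j)(r+1-j')}\cdot\frac{(a-r+j')(a'-r+j)}{(m-r)(k-r)} .$$
The last fraction is at most $z=ss'km/((k-L)(m-L))=ss'(1+O(1/n))$. Thus $r$ is stochastically dominated by the law in Lemma A.5. Since $ss'\le\min(s,s')$,
$$\mathbb E_\pi[r]-j-j'\le j\mu(s)+j'\mu(s')+O(1/n). \tag{8}$$

The $i$-th available upper unit has depth at most $(i+d)/m$. Since $w$ is increasing and Lipschitz, a created upper defect has mean weight at most $\bar w(s)+O(\theta^2)$. The same holds on the lower side. Therefore
$$\begin{aligned}\mathbb E_\pi[\Delta\Phi]\le{}&(\mathbb E_\pi[r]-j-j')\big(\bar w(s)+\bar w(s')\big)\\&-j\big(w(s)-\bar w(s)\big)-j'\big(w(s')-\bar w(s')\big)+O(\theta^2).\end{aligned}\tag{9}$$
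Inserting (5) and (8), and using $\bar w\le\bar w(1)$, we obtain
$$\mathbb E_\pi[\Delta\Phi]\le-\tfrac\delta2(js+j's')+O(\theta^2). \tag{10}$$

We distinguish three kinds of classes.

- A class is *two-sided* if $j,j'\ge1$. Its mean is $-\Omega(1)$. If $ss'$ exceeds a small constant, this follows from (10). Otherwise $\mathbb E_\pi[r]\le\max(j,j')+O(z)\le j+j'-\frac12$, and (9) with $w\ge\bar w\ge\delta$ bounds the mean by $-\delta+O(\theta^2)$.
- Any other class is *deep* if all its repaired defects have depth at least $\theta$. By (10), its mean is $-\Omega(\theta)$.
- The remaining classes are *shallow*. By (10), their means are at most $O(\theta^2)$.

Let $P_{\rm two}$, $P_{\rm deep}$ and $P_{\rm sh}$ be the respective total masses. Since $\Delta\Phi$ is bounded, (6) and (7) give
$$\mathbb E[\Delta\Phi]\le-\Omega(P_{\rm two}+\theta P_{\rm deep})+O(\theta^2\sigma). \tag{11}$$

**Step 4: Shallow classes cannot dominate.** A shallow move with $j'=0$ creates $r\ge1$ upper defects, all of depth less than $\theta$. Replace the shallowest of these added units by any of the $d$ lower defects. The new move is better, has the same probability $\pi$, and is either reducible or two-sided. It arises from at most $\theta m$ such shallow moves.

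Adding the mirrored case gives $d\,P_{\rm sh}\le\theta n\,(P_{\rm two}+P_{\rm red})$, that is, $\theta P_{\rm sh}\le P_{\rm two}+P_{\rm red}$. Hence
$$\theta\sigma\le\theta P_{\rm deep}+2P_{\rm two}+2P_{\rm red}.$$
For small $\theta$, (6) now yields $P_{\rm two}+\theta P_{\rm deep}\ge\theta\sigma/4$. So (11) becomes
$$\mathbb E[\Delta\Phi]\le-\Omega(\theta\sigma+P_{\rm two}).$$
This proves the first bound. For the second, Lemma A.2 shows that either $\sigma=\Omega(1)$, or $P_{\rm two}\ge d^2\pi_1\lambda/2=\Omega(\lambda\theta^4)$. ∎

**Proof of Theorem 3.1.** Choose $\varepsilon_1>0$ so that Lemma A.6 applies whenever $0<\Phi<2\varepsilon_1n$. Put $\varepsilon=\varepsilon_1/(2w(1))$, so that $\Phi(S_0)\le\varepsilon_1n$. Let $\tau$ be the first time at which $\Phi=0$ or $\Phi\ge2\varepsilon_1n$, and call the second outcome an *escape*.

Apply variable drift to the process that equals $\Phi(S_t)$ before $\tau$ and $0$ from then on. We may take $x_{\min}=2\delta$ and $h(x)=c\min(\sqrt{x/n},\lambda x^2/n^2)$ for a small constant $c$. This gives
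$$\mathbb E[\tau]=O\Big(\sqrt n+\frac{n^2}\lambda+\int_{2\delta}^{\varepsilon_1n}\Big(\sqrt{\frac nx}+\frac{n^2}{\lambda x^2}\Big)dx\Big)=O\Big(\frac{n^2}\lambda+n\Big).$$

For $\varepsilon_1n<\Phi<2\varepsilon_1n$ the drift is $-\Omega(\sigma)$, so Lemma A.1 applies to $-\Phi$. For every $M$, the probability of an escape is thus at most $\mathbb E[\tau]/M+Me^{-\Omega(n)}$. This is $e^{-\Omega(n)}$ for a suitable exponentially large $M$. Without an escape, $T=\tau$. ∎

**Proof of Theorem 3.3.** The assumption implies $2p_2<p_1$, so $\rho<1$. Also, $p$ is log-concave. Let $\varepsilon$ be as in Theorem 3.1.

While $d>\varepsilon n$, Lemma A.2 gives $\sigma=\Omega(1)$, since its second alternative implies $\sigma\ge d^2\pi_1/2$. By Lemma A.4, the potential $I\in[0,n^2]$ then has drift $-\Omega(n)$. So distance at most $\varepsilon n$ is reached in expected $O(n)$ generations.

From there, the previous proof gives the optimum or an escape in expected $O(n^2/\lambda+n)$ generations. An escape has probability at most $1/2$, and after an escape we repeat the argument. ∎

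## B Stagnation Proof

This appendix proves Theorem 3.2. All selection steps of a generation use the same loss, so the best of the parent and its offspring wins.

### B.1 The Effect of One Mutation

If the largest unit changed by a move is a member of $S$, we call it the *upper apex* of the move. If the smallest changed unit is a non-member, we call it the *lower apex*. For a function $\chi\ge0$ on $[0,1]$, let $\chi^+(S)$ and $\chi^-(S)$ be the sums of $\chi(\text{depth})$ over the upper and lower defects, respectively.

**Lemma B.1.** *Fix $\xi>0$ and a Lipschitz function $\chi\ge0$. Let $u$ be an upper defect of depth $s\ge\xi$, with $a$ members above it. An offspring has upper apex $u$ with probability at least $p_1\xi/n$. Conditional on this event,*
$$\mathbb E[\Delta\chi^+]=(1+\mu(s))\bar\chi(s)-\chi(s)+O\Big(\frac{a+1+\chi^+(S)}n\Big),$$
$$\mathbb E[\Delta\chi^-]=\mu(s)\bar\chi(1)+O\Big(\frac{a+1+\chi^-(S)}n\Big).$$
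*The implied constants may depend on $\xi$ and $\chi$. The mirrored statement also holds.*

*Proof.* Below $u$ there are $b=sm+a$ non-members and $b'=k-1-a$ members. Single switches alone give apex $u$ with probability $p_1b/(km)\ge p_1\xi/n$.

All changes are bounded, so we may assume $a\le k/2$. The probability of having apex $u$ and $r$ switches is
$$\pi_r\binom{b'}{r-1}\binom br=\frac1k\Big(rp_rs^r+O\Big(\frac{a+1}n\Big)\Big).$$
Hence the conditional mean of $r$ is $1+\mu(s)+O((a+1)/n)$.

Given $r$, each non-member below $u$ is added with probability $r/b$. Each member below $u$ is removed with probability $(r-1)/b'$. Both probabilities are $O(1/n)$. The values of $\chi$ sum to $sm\bar\chi(s)+O(1)$ over the upper units below $u$, and to $k\bar\chi(1)+O(1)$ over all lower units. These sums, together with the removal of $u$, give the main terms. Correcting for units that are already defects changes $\mathbb E[\Delta\chi^\pm]$ by $O(\chi^\pm(S)/n)$. ∎

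We may assume $\varepsilon<1$. Choose $0<\eta\le\varepsilon/4$ with $\varphi(\eta)\le(\rho-1)/4$, and put
$$\psi=\max(\varphi-\varphi(\eta),0),\qquad\Psi=\psi^++\psi^-,\qquad g=\mu(\eta)(\rho-1)/2>0 .$$
For $s\ge\eta$ we have $\psi(s)=\varphi(s)-\varphi(\eta)$, and everywhere $\bar\psi\ge\bar\varphi-\varphi(\eta)$. So (1) gives
$$(1+\mu(s))\bar\psi(s)-\psi(s)+\mu(s)\bar\psi(1)\ge\mu(s)\big(\rho-1-2\varphi(\eta)\big)\ge g\qquad(s\ge\eta). \tag{12}$$
For $s<\eta$ the left-hand side is non-negative, since $\psi(s)=0$. By Lemma B.1, this left-hand side is the main term of $\mathbb E[\Delta\Psi]$ given an apex of depth $s$.

The starting point has at least $\varepsilon n/2$ upper defects of depth at least $\varepsilon/2$. Hence $\Psi(S_0)\ge2\beta n$ for every sufficiently small constant $\beta>0$. We also have $\Psi\le2\varphi(1)d$. It therefore suffices to keep $\Psi=\Omega(n)$ for exponentially many generations.

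### B.2 A Warm-Up Argument for Few Offspring

Let $\lambda$ be any constant. Given the parent $S$, let $\mathcal A$ consist of the sets that, on some side and for some $t\ge\eta$, have fewer defects of depth at least $t$ than $S$ has. This is a down-set, so the loss
$$f(Z)=I(Z)-n^2\,\mathbf 1[Z\in\mathcal A]$$
is ranked. It prefers every set in $\mathcal A$ to every set outside $\mathcal A$, including $S$.

Call a defect *heavy* if its depth is at least $\eta$, and let $N$ be the number of heavy defects. Except with probability $O(N^2/n^2)$, at most one repair of a heavy defect occurs among all offspring. Assume that this is the case.

- If the repaired defect is the apex of its move on its own side, that offspring is the only one in $\mathcal A$, and it wins.
- Otherwise no offspring decreases $\Psi$, because a repaired heavy defect is then replaced by a deeper one.

Summing over offspring and heavy defects, Lemma B.1 with $\xi=\eta$ and (12) give
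$$\mathbb E[\Delta\Psi]\ge p_1\eta g\,N/n-O(N^2/n^2).$$

Suppose that $\beta n<\Psi<2\beta n$. Then $N\ge\beta n/\varphi(1)$. Moreover $N=O(\sqrt\beta\,n)$, because defects occupy distinct units and the slope of $\psi$ on $[\eta,1]$ is bounded away from zero. For small $\beta$, the drift is thus at least a positive constant. Lemma A.1 proves the claim of Theorem 3.2 for each constant $\lambda$.

### B.3 The Main Argument

We now use the coin flip between $f^+$ and $f^-$. Below, $o(1)$ denotes a quantity that tends to zero as $\lambda\to\infty$ and $\lambda/n\to0$, uniformly in $S$ and with all other constants fixed.

**The winner.** Under $f^+$, an offspring beats the parent exactly when it has an upper apex. Between two offspring with different upper apexes, the higher apex wins. Let $u$ be the highest upper apex among the offspring, if there is one. For fixed $\xi>0$ we observe the following.

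1. Two offspring share the apex $u$ with probability at most $\lambda L/k=o(1)$. To see this, generate the apexes monotonically from independent uniform points in $[0,1]$. Each apex value corresponds to an interval of length at most $L/k$. The two largest points are within $L/k$ of each other with probability $1-(1-L/k)^\lambda$.
2. Fix a set of $M$ upper defects of depth at least $\xi$. By Lemma B.1, the probability that none of them is an apex is at most $\exp(-\lambda p_1\xi M/n)$.
3. The probability that $u$ is an upper defect of depth at least $\xi$ with at least $n/\sqrt\lambda$ members above it is $o(1)$. This is observation 2 for the $\lceil n/\sqrt\lambda\rceil$ largest members.

Condition on the apexes of all offspring. If $u$ is attained only once, the winner is distributed as an offspring conditioned on having apex $u$. So, outside an event of probability $o(1)$, Lemma B.1 describes the winner with $a/n=o(1)$ whenever $u$ is an upper defect of depth at least $\xi$. In the remaining cases, no upper unit of depth at least $\xi$ changes. The mirrored statements hold under $f^-$.

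**The potential.** One difficulty remains. If the side favored by the coin has only very shallow defects, its moves may often repair heavy defects on the other side. We compensate by rewarding a small reserve of defects on each side.

Let $\ell(s)=\max(\ln(s/\xi),0)$, so that $\bar\ell\ge\ell-1$. Let $B=2L\varphi(1)$, which bounds $|\Delta\Psi|$. Fix $\xi\le\eta/e$ so small that
$$\tfrac g2\,\mu(\eta)\,\bar\ell(1)\ge B. \tag{13}$$

Define $Q$ by $Q(0)=0$ and the following derivative: $Q'$ equals $1$ on $[0,\beta^2n]$, falls linearly to $0$ at $2\beta^2n$, and vanishes afterwards. Our potential is
$$V=\Psi+\tfrac g2\big(Q(\ell^+)+Q(\ell^-)\big).$$
It has bounded steps, and $0\le V-\Psi\le2g\beta^2n$.

**The drift.** Suppose that $\beta n<V<2\beta n$. For small $\beta$ this implies $\beta n/2\le\Psi\le2\beta n$, and by symmetry we may assume $\psi^+(S)\ge\beta n/4$.

There are then at least $\beta n/(4\varphi(1))$ upper defects of depth at least $\eta$. Each contributes at least $1$ to $\ell^+$, so $Q'(\ell^+(S))=0$ for small $\beta$. Put $y=Q'(\ell^-(S))\in[0,1]$. Since $Q'$ is Lipschitz with constant $1/(\beta^2n)$,
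$$\Delta V=\Delta\Psi+\tfrac g2\,y\,\Delta\ell^-+o(1).$$
We have $\Psi(S)\le2\beta n$ and $y\,\ell^-(S)\le2\beta^2n$. Hence all error terms from Lemma B.1 in what follows are $O(\beta)+o(1)$.

**Case 1: the coin selects $f^+$.** By observation 2, the highest apex has depth at least $\eta$ with probability $1-o(1)$. Lemma B.1, (12) and (13) give
$$\mathbb E[\Delta V\mid f^+]\ge g+By-O(\beta)-o(1).$$

**Case 2: the coin selects $f^-$.** Either $\ell^-$ does not change, or the mirrored Lemma B.1 applies, with main term $(1+\mu)\bar\ell-\ell\ge-1$. So $y\,\mathbb E[\Delta\ell^-]\ge-1-O(\beta)-o(1)$.

If $y=1$, we simply use $\Delta\Psi\ge-B$. If $y<1$, then $\ell^-(S)>\beta^2n$, so at least $\beta^2n/\ell(1)$ lower defects have depth at least $\xi$. By observation 2, the winning lower apex is a lower defect of depth at least $\xi$ with probability $1-o(1)$. The left-hand side of (12) is non-negative at all depths, so $\mathbb E[\Delta\Psi]\ge-O(\beta)-o(1)$. In both situations,
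$$\mathbb E[\Delta V\mid f^-]\ge-g/2-By-O(\beta)-o(1).$$

Averaging the two cases gives $\mathbb E[\Delta V]\ge g/4-O(\beta)-o(1)$. Choose $\beta$ small, and then $\lambda_0$ large and $c$ small. The drift is then at least $g/8$ for all $\lambda_0\le\lambda\le cn$.

Since $V(S_0)\ge2\beta n$, Lemma A.1 shows that $V$ stays above $\beta n$ for $e^{\Omega(n)}$ generations, with probability $1-e^{-\Omega(n)}$. During this time $\Psi\ge\beta n/2$, and hence $d=\Omega(n)$. The finitely many values $\lambda<\lambda_0$ are covered by Appendix B.2. Decreasing $c$ if necessary completes the proof of Theorem 3.2. ∎
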